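# Rounds, Bandwidth and Accuracy of Private Aggregation in a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grining, Klonowski and Syga improved the accuracy of differentially private aggregation by letting neighbors communicate, and asked how privacy, communication and accuracy trade off. We study this question for sums of bits. Privacy is information-theoretic, there is no trusted setup, and each user is protected against everybody except its neighbors. The privacy parameters are fixed, with $0<\varepsilon\le1$ and $0<\delta\le1/2$.

For every network we bound the error of an arbitrary protocol from below, in terms of its rounds and the length of its private messages. On bounded-degree networks with $n$ users and girth $\Omega(\log n)$, we conclude that the known protocol with masks and independent noise is optimal, up to a constant factor, among protocols with little communication. Doing better takes $\Omega(\log n)$ rounds if users hear only from their neighbors. With a constant number of rounds it takes private messages of $n^{\Omega(1)}$ bits, even if public communication is unlimited.

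Both restrictions have a real cost. For fixed $r\ge7$, allowing only $r$ rounds between neighbors multiplies the optimal mean squared error by $n^{\Theta(1/r)}$ in the worst case. For every fixed $r$, there are networks on which $r$-round protocols with private messages of at most $n^{\eta}$ bits lose a factor $n^{\eta}$, where $\eta=\Omega(2^{-r})$. The protocols that attain the optimum up to a constant factor use exponentially long messages.

**Keywords:** data aggregation, differential privacy, local communication, lower bounds

## 1 Introduction

In private aggregation, an untrusted aggregator should learn an approximate sum of the users' values and little about any single value. The protocols of Shi et al. [2] and Chan et al. [3] rely on keys distributed in advance. Grining, Klonowski and Syga [1] observed that users often have a few neighbors whom they can contact and partly trust. In their protocol PAALEC, neighbors exchange masks that cancel in the sum, and some users add independent noise. Their paper ends by asking for the trade-offs between privacy, communication and accuracy.

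Ghazi et al. [6] later formalized trust in one's neighbors. They showed that masks and independent noise give mean squared error $O(\gamma^*/\varepsilon^2)$, where $\gamma^*$ is the fractional domination number of the network. Their lower bound is the maximum number of disjoint neighborhoods, which can be smaller by a factor $\sqrt n$. Neither bound says whether more communication over the same network buys more accuracy.

We show that it does, and that on networks without short cycles a great deal of communication is needed before it helps.

### 1.1 Our Contribution and Organization of the Paper

We use a sequence of graph parameters $\vartheta_k$, which decreases to the Lovász number $\vartheta$ of the square of the network. With unlimited communication and fixed privacy parameters, the optimal error is $\Theta(\vartheta)$. This is the benchmark for our main results, all of which concern the model of Sect. 2.

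- **A lower bound for every network.** An $r$-round protocol with $c$-bit private messages has error $\Omega(\vartheta_k)$, where $k=(2rc\Delta\log n)^{O(2^r)}$ and $\Delta$ is the largest size of a closed neighborhood. Public communication and computation are unrestricted (Theorem 2).
- **Optimality of independent noise.** If the girth is $\Omega(\log k)$, then $\vartheta_k=\Omega(\gamma^*)$ (Theorem 3). On such networks, the protocols covered by the lower bound cannot beat masks and independent noise by more than a constant factor.
- **The price of locality.** If users hear only from their neighbors, the worst-case loss with $r\ge7$ rounds is $n^{\Theta(1/r)}$. A constant loss on all networks takes $\Theta(\log n)$ rounds (Theorem 5).
- **The price of short messages.** For every constant number of rounds, short private messages cause a polynomial loss on some networks (Theorem 5).

The bound on message length is not matched by a protocol. We prove that polynomial length is necessary and that exponential length suffices.

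Sect. 2 gives the model, and Sect. 3 recalls the known protocol. Sect. 4 states the lower bounds. Sect. 5 presents the accurate protocol and the separations. Sect. 6 discusses earlier work, and Sect. 7 concludes. The longer proofs are in the Appendix.

## 2 Definitions and Tools

The network is a publicly known graph $G=(V,E)$ with $n$ users and at least one edge. We write $N[u]$ for the closed neighborhood of $u$ and put $\Delta=\max_u|N[u]|$. Two distinct users are *close* if their distance is 1 or 2. The close pairs are the edges of the graph $G^2$. The symbol $\log$ denotes the binary logarithm.

**Definition 1 (Protocol).** User $u$ holds a bit $x_u$ and independent private coins. The aggregator keeps a public board, which initially contains a random string. In each of $r$ rounds, every user may send a private message to each close user and post an arbitrary finite string on the board. The output $Y$ is a function of the board, and the *error* is
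$$\max_x\ \mathbb E\Big(Y-\sum_u x_u\Big)^2 .$$
The protocol has *bandwidth* $c\ge1$ if each private message has at most $c$ bits. It is *local* if private messages go only to neighbors and users read nothing from the board except the initial string.

**Definition 2 (Privacy, following [6]).** The *view against $u$* consists of the board and all private messages with an endpoint outside $N[u]$. A protocol is $(\varepsilon,\delta)$-*private* if, for every $u$, all inputs $x,x'$ differing only at $u$, and every event $A$ about this view,
$$\Pr_x[A]\le e^\varepsilon\Pr_{x'}[A]+\delta .$$
We call a protocol *private* if it is $(1,1/2)$-private.

A message between users who are not close is seen by the coalition outside $N[u]$ for every $u$. The same holds for a message to or from the aggregator. Such messages can be moved to the board. Definition 1 therefore covers point-to-point communication between all parties, and charges only for messages between close users. PAALEC and the protocol of [6] have the local communication pattern.

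**Definition 3 (Fractional domination).** By linear programming duality, $\gamma^*$ is the maximum of $\sum_u\lambda_u$ over all $\lambda\ge0$ with $\sum_{u\in N[w]}\lambda_u\le1$ for every $w$. We call such a $\lambda$ a *fractional packing*.

**Definition 4 (The numbers $\vartheta_k$).** A *witness* is a vector $a\in\mathbb R^V$ together with a symmetric matrix $K$ such that
$$K_{uu}=1-a_u^2,\qquad K_{uv}=-a_ua_v\quad\text{for close }u,v .$$
A matrix is *$k$-positive* if all its principal submatrices of order at most $k$ are positive semidefinite. For $k\ge2$, let $\vartheta_k$ be the maximum of $\sum_u a_u^2$ over witnesses with $k$-positive $K$. Put $\vartheta=\vartheta_n$.

Restricting $K$ to $N[w]$ shows that $1\le\vartheta\le\vartheta_k\le\gamma^*$ for $k\ge\Delta$.

**Fact 1 (From [7]).** The number $\vartheta$ is the Lovász number of $G^2$. The Lovász number of a $D$-regular graph on $m$ vertices with least eigenvalue $-\mu$ is at most $m\mu/(D+\mu)$.

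Let $\vartheta(U)$ be the Lovász number of the subgraph of $G^2$ induced by $U$. Restricting witnesses shows that $\vartheta(U)$ is subadditive and equals 1 on cliques. Taking direct sums shows that it is monotone, and additive on disjoint sets with no close pair between them.

**Fact 2 (Efron–Stein decomposition [8]).** A bounded function $g$ of independent variables $(\xi_v)$ can be written as $g=\sum_W g^W$, where
$$g^W=\prod_{v\in W}(I-\mathbb E_{\xi_v})\prod_{v\notin W}\mathbb E_{\xi_v}\,g .$$
Components with different $W$ are orthogonal, and $\sup|g^W|\le2^{|W|}\sup|g|$. If $g$ depends only on the variables in $S$, then $g^W=0$ unless $W\subseteq S$.

## 3 Protocol with Independent Noise – Description

We recall the version in [6]. Each user splits its bit into random additive shares modulo $2n$, one for each member of its closed neighborhood. Each user then posts the sum of the shares it holds, plus independent noise. The noise is allocated according to an optimal fractional dominating set, so that every neighborhood contains at least one full symmetric geometric noise in total.

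**Fact 3 (From [6, Theorem 4]).** This local two-round protocol has bandwidth $O(\log n)$, is $(\varepsilon,0)$-private, and has error at most $2\gamma^*/\varepsilon^2$.

## 4 Protocols with Limited Communication – The Magnitude of Error

### 4.1 Arbitrary Networks

Let the inputs be independent uniform bits. The *residual* of user $u$ is
$$e_u=x_u-\mathbb E\big[x_u\mid\text{the view against }u,\ (x_v)_{v\ne u}\big].$$
We write $\langle f,g\rangle=\mathbb E[fg]$.

**Lemma 1.** In a private protocol, $\|e_u\|^2\ge1/22$ for every $u$. Given a witness $(a,K)$, put
$$s=\sum_u a_u^2\|e_u\|^2,\qquad Q=\sum_{u,v}K_{uv}\langle a_ue_u,a_ve_v\rangle .$$
Then $s-Q\ge0$ and $\mathrm{error}\cdot(s-Q)\ge s^2$.

If $K$ is positive semidefinite, then $Q\ge0$ for every protocol. Our task is to show that, for a protocol with little communication, positivity of small submatrices already keeps $Q$ from being very negative.

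**Theorem 1.** Every private protocol has error at least $\vartheta/22$. A private local protocol with $r$ rounds, of any bandwidth, has error at least $\vartheta_k/22$ for $k=\Delta^{r+1}$. If the girth of $G$ exceeds $4r+4$, such a local protocol has error at least $\gamma^*/22$.

The proof uses the fact that each residual depends on few users. This fails as soon as users read the board, since one round can make every message depend on the whole network. Our main theorem handles that case.

**Theorem 2.** There is an absolute constant $C$ such that every private protocol with $r$ rounds and bandwidth $c$ has error at least $\vartheta_k/66$, where
$$k=\big\lceil C r^2\Delta^5c\log n\big\rceil^{\,3\cdot2^r}.$$

Here is the idea. We view $Q$ as the quadratic form of a self-adjoint operator that commutes with all functions of the board. The board can then only choose coefficients in a fixed list of functions of the private data, and the bandwidth limits the length of that list. It suffices to show that each listed function has exponentially small spectral mass on the part of the spectrum that is noticeably negative. This can be tested by a polynomial in the operator. A polynomial of low degree sees the latest posts only in small groups, which allows an induction on the rounds.

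Lemma 1 and Theorem 1 are proved in Appendix A, and Theorem 2 in Appendix B.

### 4.2 Networks without Short Cycles

**Theorem 3.** Let $L\ge2$ be an integer. If the girth of $G$ exceeds $2L$, then for every $k\ge2$,
$$\vartheta_k\ge\frac{\gamma^*}{48\,k^{6/L}} .$$

The proof is in Appendix C. When the value of $k$ in Theorem 2 is at most $2^L$, the error is thus at least $\gamma^*/(66\cdot48\cdot64)>2^{-18}\gamma^*$. Together with Theorem 1, this gives the following.

**Corollary 1.** Consider networks of bounded degree and girth $\Omega(\log n)$, and private protocols with error below $2^{-18}\gamma^*$.

1. If the protocols are local, they use $\Omega(\log n)$ rounds.
2. If they use a constant number $r$ of rounds, their bandwidth is $n^{\Omega(2^{-r})}$.
3. If their bandwidth is polylogarithmic, they use at least $(1-o(1))\log\log n$ rounds.

*Dependence on $\varepsilon$.* Suppose a protocol is unbiased and $(\varepsilon,0)$-private, with $\varepsilon\le1$. Run $\lfloor\varepsilon^{-2}\rfloor$ independent copies in parallel and average the outputs. Each copy contributes Kullback–Leibler divergence at most $\varepsilon^2/2$ [23], so Pinsker's inequality makes the result $(0,1/2)$-private. For such protocols, our error bounds therefore gain a factor $\lfloor\varepsilon^{-2}\rfloor$, with $c$ replaced by $O(c/\varepsilon^2)$. This matches the dependence in Fact 3.

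## 5 Precise Aggregation with Long Messages

To see that the lower bounds describe a real cost, we need a protocol that does better when the restrictions are lifted.

### 5.1 Building Blocks

Fix $U\subseteq V$. By Lovász's original definition [7], there are unit vectors $b$ and $(p_u)_{u\in U}$ such that $|\langle b,p_u\rangle|\ge\vartheta(U)^{-1/2}$, and $p_u\perp p_v$ whenever $u,v$ are distinct and not close. Multiply each $p_u$ by a scalar of absolute value at most 1 so that $\langle b,p_u\rangle=\vartheta(U)^{-1/2}$. Let $\Gamma$ be the average of their Gram matrix and the identity.

Then $\Gamma\succeq I/2$, its entries lie in $[-1,1]$, and off the diagonal it is supported on close pairs. Moreover $\Gamma\succeq\mathbf 1\mathbf 1^T/(2\vartheta(U))$, so
$$\mathbf 1^T\Gamma^{-1}\mathbf 1\le2\vartheta(U).\tag{1}$$

**Fact 4 (From [9, Lemma 2.8], after a linear change of variables).** If $w\in\mathbb Z^U$ has probability proportional to $\exp(-w^T\Gamma w/2\sigma^2)$, then
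$$\mathbb E\,e^{t^Tw}\le\exp(\sigma^2t^T\Gamma^{-1}t/2)\quad\text{for all }t\in\mathbb R^U .$$

### 5.2 Protocol Description

Partition $V$ into clusters and put $\sigma^2=8\ln(2/\delta)/\varepsilon^2$. Each cluster $U$, with its matrix $\Gamma$, runs $T$ independent trials in parallel. The integers $T$ and $R$ are chosen below.

**Candidates.** In each trial, user $u\in U$ draws $w_u\in\{-R,\dots,R\}$ with probability proportional to $\exp(-\Gamma_{uu}w_u^2/2\sigma^2)$. It sends $w_u$ to its neighbors.

**Checks.** Each close pair $\{u,v\}\subseteq U$ has a fixed referee in $N[u]\cap N[v]$. The referee accepts the trial with probability $\exp(-(\Gamma_{uv}w_uw_v+R^2)/\sigma^2)$. All decisions are made known to the cluster.

**Reports.** The cluster takes the first trial accepted by all referees, or $w=0$ if there is none. User $u$ posts $x_u+w_u$. The aggregator adds the reports.

### 5.3 Comparison and Analysis

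**Theorem 4.** Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and put $A=32\ln(2/\delta)/\varepsilon^2$. Every network has the following $(\varepsilon,\delta)$-private protocols, of exponential bandwidth:

1. a three-round protocol with error at most $A\vartheta$;
2. for each integer $j\ge1$, a local protocol with $4j+3$ rounds and error at most $A\vartheta^{1+1/j}$.

*Proof.* An accepted trial has the distribution of Fact 4, conditioned on $[-R,R]^U$. Choose $R$ so that this box has probability at least $1-\delta/16$. Choose $T$ so that some trial is accepted with probability at least $1-\delta/16$. By Fact 4 we may take $R=O(\sigma\sqrt{\ln(n/\delta)})$ and $T=\exp(O(n^2\ln(n/\delta)))$.

*Privacy.* The candidates of $u$ never leave $N[u]$. Given all the referees' decisions, the trials are independent. So when a trial is accepted, the view against $u$ can be generated from $(x+w)_U$, the other inputs, and independent randomness.

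For the untruncated distribution, changing $x_u$ gives privacy loss $(\Gamma_{uu}\pm2(\Gamma w)_u)/2\sigma^2$. By Fact 4, $(\Gamma w)_u$ is subgaussian with variance parameter at most $\sigma^2$. The loss therefore exceeds $\varepsilon$ with probability at most $e^{-\varepsilon^2\sigma^2/8}=\delta/2$. Truncation and failure add at most $(1+e^\varepsilon)\delta/8\le\delta/2$.

*Accuracy.* The noises of different clusters are independent and symmetric. Truncation at most doubles a second moment. By Fact 4 and (1), the error is at most
$$4\sigma^2\sum_U\vartheta(U)=A\sum_U\vartheta(U).$$

*Rounds.* For part 1, use a single cluster and post the decisions on the board.

For part 2, choose a user not yet assigned to a cluster. Let $B_i$ be its ball of radius $i$ in the subgraph of $G^2$ induced by the unassigned users. Since $\vartheta(B_0)=1$ and $\vartheta(B_j)\le\vartheta$, some $1\le i\le j$ satisfies $\vartheta(B_i)\le\vartheta^{1/j}\vartheta(B_{i-1})$. Make $B_i$ a cluster, call $B_{i-1}$ its core, and repeat.

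No close pair joins two cores, so their Lovász numbers sum to at most $\vartheta$. Hence $\sum_U\vartheta(U)\le\vartheta^{1+1/j}$. A referee is within distance $4j+1$ of every member of its cluster, so the decisions can be forwarded along edges in $4j+1$ rounds. ∎

For fixed $\varepsilon$ and $\delta$, the optimal error is thus $\Theta(\vartheta)$. The next lemma, proved in Appendix D, shows that large girth is compatible with $\vartheta\ll\gamma^*$.

**Lemma 2.** There is an absolute constant $C_0$ with the following property. For every prime $p\equiv1\pmod4$ and integer $L\ge2$, some network has girth above $2L$ and satisfies
$$\Delta\le p^3,\qquad p^L\le n\le p^{C_0L},\qquad\gamma^*\ge\vartheta\sqrt p/8 .$$

**Theorem 5.** Fix $0<\varepsilon\le1$ and $0<\delta\le1/2$, and consider $(\varepsilon,\delta)$-private protocols. There is an absolute constant $\eta_0>0$ such that the following hold.

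1. Fix $r\ge7$. Every network has a local $r$-round protocol with error $O(n^{1/\lfloor(r-3)/4\rfloor}\vartheta)$. On infinitely many networks, every local $r$-round protocol has error at least $n^{\eta_0/r}\vartheta$.
2. Every network has a local protocol with $O(\log n)$ rounds and error $O(\vartheta)$. For each constant $B$, there is an infinite family of bounded-degree networks on which local protocols with error at most $B\vartheta$ need $\Omega(\log n)$ rounds.
3. Fix $r$ and put $\eta=\eta_02^{-r}$. On infinitely many networks, every $r$-round protocol with bandwidth at most $n^\eta$ has error at least $n^\eta\vartheta$.

*Proof.* The upper bounds follow from Theorem 4 and $\vartheta\le n$.

On the networks of Lemma 2, Theorem 1 shows that a local protocol with $2r+2\le L$ has error at least $\vartheta\sqrt p/176$. Taking $L=2r+2$ and $p\to\infty$ proves part 1. Fixing $p>(176B)^2$ and taking $L\to\infty$ proves part 2.

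For part 3, take $L=2^{r+11}$ and let $p$ be large. If $c\le p$, then Theorem 2 has $k\le p^{51\cdot2^r}$, so $k^{6/L}\le p^{0.15}$. Theorems 2 and 3 give error $\Omega(p^{0.35}\vartheta)$. For large $p$ this exceeds $p^{1/4}\vartheta$, and $p^{1/4}\ge n^{1/(4C_0L)}$. ∎

*Remarks and extensions.* The lower bounds use only passive coalitions and executions without failures, so they also apply to fault-tolerant protocols satisfying Definition 2. We do not claim that the protocol of Theorem 4 tolerates failures. The lower bounds do not apply to computational privacy, or to the guarantee against a randomly chosen coalition that is also analyzed in [1].

## 6 Previous and Related Work

Beimel, Nissim and Omri [5] and Chan, Shi and Song [4] proved that summation over a sparse communication graph has large error. Their arguments find users whom a coalition can isolate. Ghazi et al. [6], whose work is closest to ours, extend this reduction to disjoint neighborhoods. On a fixed network, the bounds of [4, 6] hold for all protocols, so they cannot separate short messages from long ones or few rounds from many. To our knowledge, no such separation was previously published for this problem.

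Correlated Gaussian noise is used for aggregation by Sabater et al. [11], Allouah et al. [12] and Vithana et al. [13]. Chou, Kliewer and Yener [14] study trade-offs between communication, randomness and leakage for exact sums, with leakage measured by mutual information. When all closed neighborhoods intersect pairwise, general secure computation is possible by the theorem of Hirt and Maurer [15]. Our noise is a discrete Gaussian Markov field. Continuous Gaussian fields whose pairwise factors cannot be normalized separately are studied in [22].

Several of our tools come from other areas.

- The product form of transcript probabilities is standard and is used in [4, 5].
- Splitting a covariance matrix over independent sources, as in Theorem 1, is an idea from causal inference [16].
- The cone of $k$-positive matrices is dual to the cone of matrices of factor width $k$ [17].
- The damped correlations in Theorem 3 follow the integrality-gap constructions of Charikar, Makarychev and Makarychev [18]. Our positivity argument is a form of the weighted Ihara–Bass identity [19].
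- The principle that low-degree polynomials capture spectral methods is surveyed in [20].
- The clustering in Theorem 4 is Awerbuch's ball growing [21]. Trade-offs between rounds and approximation quality are classical for distributed covering problems [24].

## 7 Conclusions

For information-theoretic aggregation with trusted neighbors, both rounds and bandwidth affect the attainable accuracy. On bounded-degree networks of logarithmic girth, masks and independent noise are optimal up to a constant factor until communication becomes substantial. For local protocols, we determined the worst-case dependence on rounds up to a constant in the exponent.

Two questions remain open. The first is whether error $O(\vartheta)$ can always be achieved with polynomial bandwidth. The second is whether the exponent $2^r$ in Theorem 2 can be removed, which would give a bandwidth bound for protocols with many rounds.

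## References

1. K. Grining, M. Klonowski, P. Syga. Practical fault-tolerant data aggregation. arXiv:1602.04138.
2. E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, D. Song. Privacy-preserving aggregation of time-series data. NDSS 2011.
3. T.-H. H. Chan, E. Shi, D. Song. Privacy-preserving stream aggregation with fault tolerance. Financial Cryptography 2012.
4. T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.
5. A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO 2008.
6. B. Ghazi, R. Kumar, P. Manurangsi, S. Wang. Differential privacy on trust graphs. arXiv:2410.12045.
7. L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory 25, 1979.
8. B. Efron, C. Stein. The jackknife estimate of variance. Ann. Statist. 9, 1981.
9. D. Micciancio, C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. EUROCRYPT 2012, full version.
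10. A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica 8, 1988.
11. C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. Machine Learning 111, 2022.
12. Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. arXiv:2405.01031.
13. S. Vithana, V. Cadambe, F. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289.
14. R. Chou, J. Kliewer, A. Yener. Private sum computation: trade-offs between communication, randomness, and privacy. arXiv:2602.06238.
15. M. Hirt, U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. J. Cryptology 13, 2000.
16. A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, D. Gross. Semidefinite tests for latent causal structures. IEEE Trans. Inf. Theory 66, 2020.
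17. E. Boman, D. Chen, O. Parekh, S. Toledo. On factor width and symmetric H-matrices. Linear Algebra Appl. 405, 2005.
18. M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. STOC 2009.
19. Y. Watanabe, K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. NIPS 2009.
20. D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
21. B. Awerbuch. Complexity of network synchronization. J. ACM 32, 1985.
22. D. Malioutov, J. Johnson, A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. JMLR 7, 2006.
23. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016-B.
24. F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. J. ACM 63, 2016.

## Appendix

### A Proofs of Lemma 1 and Theorem 1

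Let $\tau^t$ be the board after round $t$. Let $\omega_v^t$ consist of $x_v$ and all private messages sent or received by $v$ up to round $t$, and put $\omega_S^t=(\omega_v^t)_{v\in S}$.

The *interior* of $u$ consists of $x_u$ and the private messages with both endpoints in $N[u]$. Let $\mathcal F_u^t$ be generated by $\tau^t$ and by all inputs and private messages up to round $t$ that are outside this interior. Put $E_u^t=\mathbb E[\,\cdot\mid\mathcal F_u^t]$. Thus $e_u=x_u-E_u^rx_u$.

Because the coins are independent, a history of $t$ rounds has probability
$$2^{-n}\Pr[\tau^0]\prod_v f_v^t .\tag{2}$$
Here $f_v^t$ is the probability, over the coins of $v$, that $v$ sends the specified messages and posts when given its specified observations. It depends only on $\omega_v^t$, on $\tau^{t-1}$, and on the post of $v$ in round $t$. In a local protocol it depends only on $\omega_v^t$, on $\tau^0$, and on the posts of $v$.

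Factors with $v\notin N[u]$ do not involve the interior of $u$. Therefore:

> **(R)** The operator $E_u^t$ averages over the interior of $u$, with weights proportional to $\prod_{v\in N[u]}f_v^t$.

If all weights vanish, we define the average to be 0. This affects only histories of probability zero.

**Proof of Lemma 1.** Fix the other inputs, and let $P_0,P_1$ be the two distributions of the view against $u$. The expected conditional variance of $x_u$ is
$$\frac12\sum\frac{P_0P_1}{P_0+P_1}\ \ge\ \frac14\sum\min(P_0,P_1).$$
Applying privacy to the event $\{P_0>P_1\}$ gives $\sum\min(P_0,P_1)\ge1/(2e)$. Hence $\|e_u\|^2\ge1/(8e)>1/22$.

By (R), $e_v$ is a function of $\omega^r_{N[v]}$ and $\tau^r$. If $N[u]\cap N[v]=\emptyset$, it is $\mathcal F_u^r$-measurable, so $\langle e_u,e_v\rangle=0$. The definition of a witness now gives
$$\Big\|\sum_u a_u^2e_u\Big\|^2=s-Q .$$
The output and all inputs other than $x_u$ are $\mathcal F_u^r$-measurable, so $\langle\sum_vx_v-Y,\ e_u\rangle=\|e_u\|^2$. Multiply by $a_u^2$, sum over $u$, and apply the Cauchy–Schwarz inequality. ∎

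**Proof of Theorem 1.** By Lemma 1, any witness with $Q\ge0$ gives error at least $\sum_ua_u^2/22$. Taking $K\succeq0$ proves the first claim.

Let the protocol be local, and fix $\tau^0$. Regard the input and coins of each user as one independent variable. A message or post sent in round $t$ depends only on the variables within distance $t-1$ of its sender. By (R), $e_u$ depends only on those within distance $r+1$ of $u$. It also has mean zero.

Apply Fact 2. For a nonempty set $W$, all users $u$ with $e_u^W\ne0$ lie within distance $r+1$ of any fixed member of $W$. Hence
$$Q=\sum_W\sum_{u,v}K_{uv}\langle a_ue_u^W,a_ve_v^W\rangle\ge0$$
whenever $K$ is positive semidefinite on every ball of radius $r+1$. Such a ball has at most $\Delta^{r+1}$ members, which proves the second claim. For the third, use the witness of Lemma 4 in Appendix C with $L=2r+2$. ∎

### B Proof of Theorem 2

By (2), we may assume that in round $t$ user $v$ computes its messages and post from $\omega_v^{t-1}$, $\tau^{t-1}$ and fresh independent coins. To see this, use the transition probabilities $f_v^t/f_v^{t-1}$. The distribution of histories is unchanged.

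An *$S$-term at time $t$* is a bounded function of $(\omega_S^t,\tau^t)$. A *family* is a tuple $\varphi=(\varphi_u)_{u\in V}$ of square-integrable functions of the history up to time $t$. Put
$$\|\varphi\|^2=\sum_u\|\varphi_u\|^2,\qquad K[\varphi]=\sum_{u,v}K_{uv}\langle\varphi_u,\varphi_v\rangle .$$
A family has *width $k$ and mass $B$* if it can be written as $\varphi_u=\sum_{|S|\le k}g_{u,S}$, where $g_{u,S}$ is an $S$-term and $\sum_{u,S}\sup|g_{u,S}|\le B$. In that case $\|\varphi\|\le B$. For $X\subseteq V$, a family is *$X$-admissible* if $E_u^t\varphi_u=0$ for all $u\notin X$.

Let $z=\lceil Cr^2\Delta^5c\log n\rceil$, and define $k_r=z$ and $k_{t-1}=(zk_t)^2$. Then $z^2k_0=z^{3\cdot2^r}$.

**Lemma 3.** Let $C$ be a sufficiently large absolute constant. Let $K$ be symmetric and $2k_0$-positive, with entries in $[-1,1]$. Suppose $0\le t\le r$ and $|X|\le k_t$. Then every $X$-admissible family at time $t$ of width $k_t$ and mass $B$ satisfies
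$$K[\varphi]\ge-\frac tr\|\varphi\|^2-e^{-k_t}B^2 .$$

*Proof.* For $t=0$, fix $\tau^0$ and apply Fact 2 to the inputs. The component $\varphi_u^W$ vanishes unless $|W|\le k_0$ and $u\in X\cup W$. Each $W$ therefore contributes a nonnegative amount to $K[\varphi]$.

Now let $t\ge1$ and assume the claim at time $t-1$. By scaling, take $B=1$. Put
$$k=k_t,\qquad\alpha=\frac{t-1}r,\qquad h=\lceil C_1k(r\Delta^2c+\log n)\rceil,$$
$$d=20r\Delta^2h^2,\qquad\Lambda=10d\Delta^2 .$$
The absolute constant $C_1\ge1$ is chosen in Step 4. We then choose $C$ large enough that
$$k_{t-1}\ge12d\Delta^4 .\tag{3}$$

Let $P_u=I-E_u^t$ for $u\notin X$, and $P_u=I$ for $u\in X$. On the Hilbert space of $X$-admissible families at time $t$, define
$$(J\psi)_u=P_u\sum_vK_{uv}\psi_v .$$
This operator is self-adjoint, has norm at most $n$, and satisfies $\langle\psi,J\psi\rangle=K[\psi]$. It commutes with multiplication by any bounded function of $\tau^t$.

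Call a family *elementary* if one coordinate $u$ equals $P_u\mathbf 1[\omega_S^t=s_0]$, for some $|S|\le k$ and some value $s_0$, and all other coordinates are zero. Fix an elementary family $\beta$, and let $\nu$ be its spectral measure for $J$. Steps 1–3 bound the mass of $\nu$ below $-t/r$.

*Step 1: powers of $J$.* Call an $S$-term *near-sighted* if, among the posts of round $t$, it depends only on those of users in $S$. It may depend arbitrarily on $\tau^{t-1}$.

Let $g$ be such a term. By (R), $P_ug$ is a near-sighted $(S\cup N[u])$-term with $\sup|P_ug|\le2\sup|g|$. It vanishes unless $u\in X$ or $N[u]$ meets $S$, which leaves at most $k+\Delta|S|$ choices of $u$. So on an admissible family of width $w$ made of near-sighted terms, $J$ preserves near-sightedness, adds at most $\Delta$ to the width, and multiplies the mass by at most $2(k+\Delta w)$.

The family $\beta$ is near-sighted, with width $k+\Delta$ and mass 1. Since $k\le d$, for $0\le j\le d+1$ the family $J^j\beta$ is near-sighted, with width $4d\Delta$ and mass $\Lambda^j$. In particular,
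$$\int y^{2j}\,d\nu(y)\le\Lambda^{2j}\qquad(0\le j\le d+1).\tag{4}$$

Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$q(y)=T_d\Big(1-\frac{y+\alpha}{4\Lambda}\Big),\qquad\psi=q(J)\beta .$$
On the families that occur here, $I-(J+\alpha)/4\Lambda$ multiplies the mass by at most $5/4$. The recurrence $T_{j+1}(y)=2yT_j(y)-T_{j-1}(y)$ then shows that $\psi$ is near-sighted, with width $4d\Delta$ and mass $3^d$.

*Step 2: going back one round.* Let $\xi=(\xi_v)$ be the fresh coins of round $t$. A near-sighted $S$-term is a function of $\tau^{t-1}$, $\omega_{S'}^{t-1}$ and $\xi_{S'}$, where $S'$ is the set of users within distance 2 of $S$. For the terms of $\psi$ we have $|S'|\le4d\Delta^3$.

Decompose $\psi=\sum_W\psi^W$ with respect to $\xi$. Only sets with $|W|\le4d\Delta^3$ occur. For fixed $\xi$, each $\psi^W$ is a family at time $t-1$ of width $4d\Delta^3$. By Fact 2, their masses $B_W$ can be chosen so that
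$$\sum_WB_W\le3^{4d\Delta^3}\cdot3^d\le3^{5d\Delta^3}.$$

We next check admissibility. Let $u\notin X$ and $O=V\setminus N[u]$. Given the whole history up to time $t$, the law of $\xi_O$ depends only on $(\omega_O^t,\tau^t)$, which is $\mathcal F_u^t$-measurable. Hence
$$\mathbb E[\psi_u\mid\mathcal F_u^t,\xi_O]=E_u^t\psi_u=0 .$$
It follows that $\mathbb E[\psi_u\mid\mathcal F_u^{t-1},\xi_O]=0$. Since $\xi$ is independent of the earlier history, taking the $W$-component gives $E_u^{t-1}\psi_u^W=0$ whenever $W\subseteq O$.

Thus, for almost every $\xi$, the family $\psi^W$ is admissible for the set $X\cup\bigcup_{w\in W}N[w]$. This set has at most $5d\Delta^4\le k_{t-1}$ members. Apply the induction hypothesis, average over $\xi$, and sum over $W$. By orthogonality and (3),
$$K[\psi]\ge-\alpha\|\psi\|^2-e^{-k_{t-1}}9^{5d\Delta^3}\ge-\alpha\|\psi\|^2-1 .$$
Equivalently,
$$\int(y+\alpha)\,q(y)^2\,d\nu(y)\ge-1 .\tag{5}$$

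*Step 3: the negative spectrum.* If $0\le y+\alpha\le8\Lambda$, then $|q(y)|\le1$. If $y+\alpha>8\Lambda$, the bound $|T_d(y')|\le(2|y'|)^d$ for $|y'|\ge1$ gives $|q(y)|\le(y/\Lambda)^d$. By (4),
$$\int_{y\ge-\alpha}(y+\alpha)q^2\,d\nu\le8\Lambda+2\Lambda\int(y/\Lambda)^{2d+2}\,d\nu\le10\Lambda .$$
If $y\le-t/r=-\alpha-1/r$, then
$$q(y)^2\ge\frac14\Big(1+\frac1{\sqrt{2r\Lambda}}\Big)^{2d}\ge\frac14e^{d/\sqrt{2r\Lambda}}=\frac{e^h}4 .$$
The integrand in (5) is nonpositive for $y<-\alpha$. Therefore
$$\nu\big((-\infty,-t/r]\big)\le44r\Lambda e^{-h}\le8800\,h^4e^{-h}.\tag{6}$$

*Step 4: coefficients chosen by the board.* Each $\omega_v^t$ takes at most $N_0=2^{1+2r\Delta^2(c+1)}$ values. The number of elementary families is therefore at most $M=n(nN_0+1)^k$, and $\ln M=O(k(r\Delta^2c+\log n))$.

Since $\varphi_u=P_u\varphi_u$, expanding each term of $\varphi$ in indicator functions gives
$$\varphi=\sum_\beta b_\beta(\tau^t)\,\beta,\qquad|b_\beta|\le1 .$$
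Let $\Pi$ be the spectral projection of $J$ onto $(-\infty,-t/r]$. It commutes with multiplication by $b_\beta(\tau^t)$, so $\|\Pi\varphi\|\le\sum_\beta\|\Pi\beta\|$. By (6),
$$n\|\Pi\varphi\|^2\le8800\,nM^2h^4e^{-h}\le e^{-k}$$
when $C_1$ is a large enough absolute constant. Finally,
$$K[\varphi]\ge-\frac tr\|\varphi\|^2-n\|\Pi\varphi\|^2,$$
which completes the induction. ∎

**Proof of Theorem 2.** Let $k=z^{3\cdot2^r}\ge2k_0$, and take a witness attaining $\vartheta_k$. Since $K$ is 2-positive, its entries lie in $[-1,1]$ and $|a_u|\le1$.

The family $\varphi_u=a_ue_u$ is $\emptyset$-admissible at time $r$, with width $\Delta$ and mass $n$. Also $\|\varphi\|^2=s\ge\vartheta_k/22\ge1/22$. For large $C$, Lemma 3 gives
$$Q\ge-s-n^2e^{-z}\ge-2s .$$
By Lemma 1, the error is at least $s/3\ge\vartheta_k/66$. ∎

### C Proof of Theorem 3

Let $\lambda$ be an optimal fractional packing. Since the girth exceeds $2L$, any two vertices are joined by at most one non-backtracking walk of length at most $L$. If it exists, it is their shortest path.

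Give each vertex $w$ a random state $o_w\in N[w]\cup\{\bot\}$, with $\Pr[o_w=u]=\lambda_u$ for $u\in N[w]$. For each edge $ww'$, couple the two states as follows:

- with probability $\lambda_w$, both equal $w$;
- with probability $\lambda_{w'}$, both equal $w'$;
- otherwise they are drawn independently, each conditioned to lie outside $\{w,w'\}$.

Let $M_{ww'}:L^2(o_{w'})\to L^2(o_w)$ be conditional expectation under this coupling. It is a contraction with adjoint $M_{w'w}$. For a walk $\pi$, let $M_\pi$ be the product of these operators along $\pi$. Put $g_u=\mathbf 1[o_u=u]-\lambda_u$, so that $\|g_u\|^2=\lambda_u-\lambda_u^2$.

For $0<\rho\le1$, define
$$Z^\rho_{uv}=\rho^{|\pi|}\langle g_u,M_\pi g_v\rangle$$
if the shortest path $\pi$ from $u$ to $v$ has length at most $L$, and $Z_{uv}^\rho=0$ otherwise. In the Markov chain along a path of length 1 or 2, the events $o_u=u$ and $o_v=v$ exclude each other. So for close $u,v$,
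$$Z_{uv}^\rho=-\rho^{\,\mathrm{dist}(u,v)}\lambda_u\lambda_v .\tag{7}$$

Below we divide entries by $\sqrt{\lambda_u\lambda_v}$. A user with $\lambda_u=0$ instead receives $a_u=0$ and the corresponding row and column of the identity matrix.

**Lemma 4.** If the girth exceeds $2L$, some witness with $\sum_ua_u^2=\gamma^*$ is positive semidefinite on every ball of radius $\lfloor L/2\rfloor$.

*Proof.* Such a ball induces a tree whose paths have length at most $L$. The edge couplings define a Markov chain indexed by this tree. On the ball, $Z^1$ is the covariance matrix of the variables $g_u$. Take $a_u=\sqrt{\lambda_u}$ and $K_{uv}=Z^1_{uv}/\sqrt{\lambda_u\lambda_v}$. ∎

**Proof of Theorem 3.** Put $\rho=1/(4k^{3/L})$. We first show that $Z^\rho+\mathrm{diag}(\lambda)$ is $k$-positive.

Fix a set $S$ of at most $k$ vertices. Let $F$ be the subgraph consisting of $S$ and all shortest paths of length at most $L$ between its members. It has $m\le k^2L$ vertices. A non-backtracking walk of length $j$ with given ends is determined by every $L$-th vertex, so $F$ contains at most $m^{j/L}$ such walks. Also
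$$\rho\,m^{1/L}\le\tfrac12k^{-1/L}.\tag{8}$$

For $0\le t\le\rho$, define an operator on $\bigoplus_{w\in F}L^2(o_w)$ by
$$\mathcal G(t)_{uv}=\sum_\pi t^{|\pi|}M_\pi ,$$
where $\pi$ ranges over the non-backtracking walks from $u$ to $v$ in $F$. By (8), the series converges uniformly in $t$. The operator is self-adjoint, and $\mathcal G(0)=I$.

We claim that it is always injective. Suppose $\mathcal G(t)f=0$. Let $y_{ww'}$ be the contribution to $(\mathcal G(t)f)_w$ of the walks whose first step is $w\to w'$. Then
$$y_{ww'}=tM_{ww'}\big((\mathcal G(t)f)_{w'}-y_{w'w}\big)=-tM_{ww'}\,y_{w'w}.$$
Applying this twice gives $\|y_{ww'}\|\le t^2\|y_{ww'}\|$, so every $y_{ww'}$ vanishes. Since $0=f_w+\sum_{w'}y_{ww'}$, we get $f=0$. The space is finite-dimensional, so by continuity $\mathcal G(\rho)$ is positive definite.

The matrix $\big(\langle g_u,\mathcal G(\rho)_{uv}\,g_v\rangle\big)_{u,v\in S}$ is thus positive semidefinite. It differs from the restriction of $Z^\rho$ only by the walks longer than $L$. By (8), these contribute at most $\sqrt{\lambda_u\lambda_v}/k$ in absolute value to entry $(u,v)$. Hence $Z^\rho+\mathrm{diag}(\lambda)$ is positive semidefinite on $S$.

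Now add the positive semidefinite matrix
$$(\rho-\rho^2)\sum_{uv\in E}\lambda_u\lambda_v(\mathbf 1_u+\mathbf 1_v)(\mathbf 1_u+\mathbf 1_v)^T .$$
By (7), every close pair now has entry $-\rho^2\lambda_u\lambda_v$. By the packing constraints, diagonal entry $u$ is at most $3\lambda_u-\rho^2\lambda_u^2$, and we raise it to this value.

Dividing entry $(u,v)$ by $3\sqrt{\lambda_u\lambda_v}$ gives a $k$-positive witness with $a_u=\rho\sqrt{\lambda_u/3}$. Its value is $\rho^2\gamma^*/3=\gamma^*/(48k^{6/L})$. ∎

### D Proof of Lemma 2

Linnik's theorem bounds the least prime congruent to 1 modulo $\ell$ by $\ell^{O(1)}$. So there is a prime $q\equiv1\pmod{4p^{3L}}$ with $q\le p^{O(L)}$. By quadratic reciprocity, $p$ is a square modulo $q$.

For such $p$ and $q$, the construction of [10] gives a $D$-regular graph $H$ with $D=p+1$ and $m=q(q^2-1)/2\ge p^{9L}$ vertices. Its girth is at least $2\log_pq\ge6L$, and its least eigenvalue is at least $-2\sqrt p$.

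Subdivide each edge of $H$ by a new vertex, called a *helper*. Add $\lceil m/\sqrt D\rceil$ further vertices, called *hubs*. Process the helpers one at a time. Join each to a hub that currently has degree below $D^2$ and lies at distance more than $2L$ from it.

Such a hub always exists. At most $m/(2D)$ hubs are full, so at least $m/(2\sqrt D)>p^{6L}$ are not. Closed neighborhoods have size at most $D^2+1\le p^3$, so at most $p^{6L}$ vertices lie within distance $2L$ of the helper. The resulting network has girth above $2L$, with $\Delta\le p^3$ and $p^L\le n\le p^{O(L)}$.

Every closed neighborhood contains at most two vertices of $H$. Giving these vertices weight $1/2$ shows that $\gamma^*\ge m/2$.

The subgraph of $G^2$ induced by the vertices of $H$ is $H$ itself. Each hub, together with its helpers, is a clique of $G^2$. By subadditivity and Fact 1,
$$\vartheta\le\frac{2m}{\sqrt D}+\Big\lceil\frac m{\sqrt D}\Big\rceil\le\frac{4m}{\sqrt D}.$$
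Hence $\gamma^*\ge\vartheta\sqrt p/8$. ∎
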